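# The limits of evenness for G-optimal kriging designs with separable exponential covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns simple and ordinary kriging on the unit square, with exact observations and a separable exponential covariance with fixed parameters. Among grids, a more even design is known never to have a larger supremum of the mean squared prediction error (*SMSPE*). We determine how much of this principle survives for arbitrary designs, when evenness is measured by the dispersion or by the star discrepancy. For either measure, the worst *SMSPE* among designs whose measure is at most $\Delta$ is $\Delta\exp(\Theta(\sqrt{\log(1/\Delta)}))$ as $\Delta\to0$. For the lower bound we construct, for every large $N$, an $N$-point design of dispersion $O(1/N)$ and another of discrepancy $O(N^{-1}\log^{3/2}N)$, both with *SMSPE* at least $N^{-1}\exp(c\sqrt{\log N})$. Such designs are more even than sparse grids, yet worse by more than any power of $\log N$. The upper bound holds for every design. The constant in the exponent is not determined.

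## 1 Introduction

A monitoring network usually has to be chosen, enlarged or thinned before the covariance parameters of the measured field are known. Geometric criteria are attractive in this situation because they can be computed from the locations alone. They are useful to the extent that they control the prediction error.

In this article the field has covariance $\sigma^2e^{-\alpha|x-x'|}e^{-\beta|y-y'|}$ on $[0,1]^2$, and a design is judged by its *SMSPE*, the G-criterion. For this model, Dasgupta, Mukhopadhyay and Keith (2021) compared grids of the same size by majorization of their gaps. They proved that the more even grid never has the larger *SMSPE*, and based their rules for adding and deleting grid lines on this fact. Their formulas show that the *SMSPE* of a grid has the order of its largest gap, which is also the area of its largest empty rectangle. For a grid with $N$ points this area is at least of order $N^{-1/2}$, whereas other designs make it of order $1/N$. We ask how far the link between evenness and *SMSPE* extends to those designs.

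Exact optimal designs for separable models are mostly confined to product sets or similarly structured sets; see Baran, Sikolya and Stehlík (2015) and Dette and Solinus (2026). For scattered designs, Johnson, Moore and Ylvisaker (1990) related G-optimality to the covering radius. The covering radius determines the order of the uniform recovery error in isotropic Sobolev spaces (see Krieg and Sonnleitner, 2020). In the present model it gives only *SMSPE* $=O(\sqrt\Delta)$ when empty rectangles have area at most $\Delta$.

Sharper results are available for designs with special structure. Sparse grids attain the order $N^{-1}\log^2N$ (Smolyak, 1963; Temlyakov, 1993). Lattices were studied by Byrenheid et al. (2017), and sparse grids combined with digital nets by Käßemodel, Neumayer and Ullrich (2026). The largest empty rectangle has been used for recovering rank one tensors (Bachmayr et al., 2014) and for discretizing norms of trigonometric polynomials (Temlyakov, 2018). Discrepancy is the basis of uniform design (Fang et al., 2000). None of these works determines the worst *SMSPE* compatible with a given degree of evenness.

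The contributions of this article are: i) designs of optimal-order dispersion, or of nearly optimal discrepancy, whose *SMSPE* exceeds $1/N$ by a factor $\exp(c\sqrt{\log N})$; ii) an upper bound of the same form for all designs; and iii) the resulting efficiency guarantee for retrospective designs chosen by dispersion.

Section 2 gives the model and Section 3 the criteria. Sections 4 and 5 treat prospective and retrospective designs. Section 6 contains an illustration and Section 7 concludes. The longer proofs are in the appendices.

## 2 Linear model and preliminaries

Let $Z$ have constant mean and the covariance above, with $\sigma^2,\alpha,\beta>0$. A *design* is any nonempty finite set $\xi\subset[0,1]^2$ on which $Z$ is observed without error. The mean is known in simple kriging and unknown in ordinary kriging. The kriging variances at a point $z$ are $\sigma^2_{sk}(z)$ and $\sigma^2_{ok}(z)$, and their suprema over the square are $SMSPE_{sk}(\xi)$ and $SMSPE_{ok}(\xi)$. Statements without a subscript hold for both.

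The letters $c,C$ denote positive constants that depend only on $(\sigma^2,\alpha,\beta)$. Rectangles are always axis-parallel. Dyadic intervals are half-open, except that those ending at 1 are closed. A dyadic rectangle is a product of two dyadic intervals.

Let $\mathcal H=H^1[0,1]\otimes H^1[0,1]$, a space of continuous functions. The *energy* of $f\in\mathcal H$ is
$$\mathcal E(f)=\iint f_{xy}^2\,dx\,dy+\int_0^1f_x(x,1)^2dx+\int_0^1f_y(1,y)^2dy .$$
Put
$$M(\xi)=\sup\{\|f\|_\infty^2:\ f\in\mathcal H,\ f=0\text{ on }\xi,\ \mathcal E(f)\le1\}.$$

**Lemma 2.1.** For every design, $cM(\xi)\le SMSPE_{sk}(\xi)\le SMSPE_{ok}(\xi)\le CM(\xi)$.

*Proof.* See Appendix A. ∎

**Remark 2.1.** The constants in Lemma 2.1 are uniform on compact subsets of $(0,\infty)^3$. Hence all bounds below also hold for the pseudo-Bayesian criterion $E[SMSPE]$, provided the prior is supported in such a set.

## 3 Evenness of a design

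**Definition 3.1.** The *dispersion* $\operatorname{disp}(\xi)$ is the largest area of an open rectangle in $[0,1]^2$ containing no point of $\xi$. The *star discrepancy* is
$$\operatorname{disc}(\xi)=\sup_{x,y\in[0,1]}\left|\frac{\#(\xi\cap([0,x]\times[0,y]))}{\#\xi}-xy\right|.$$

We have $\operatorname{disp}(\xi)\le4\operatorname{disc}(\xi)$. An $N$-point design has dispersion at least $1/(N+1)$, and discrepancy at least of order $N^{-1}\log N$ (Schmidt, 1972). For a grid containing the corners of the square, the dispersion is the largest gap on either axis. Ranking by dispersion is therefore consistent with the majorization order of Dasgupta et al.

**Lemma 3.1.** For every design, $SMSPE(\xi)\ge c\operatorname{disp}(\xi)$.

*Proof.* On an empty $a\times b$ rectangle take the product of two symmetric triangular functions of height 1. It vanishes on $\xi$ and has energy $16/(ab)$. Apply Lemma 2.1. ∎

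The gap between the two sides of Lemma 3.1 is described by
$$\omega(t)=2^{\sqrt{\log_2t}},\qquad t\ge1 .$$
This function grows faster than every power of $\log t$ and more slowly than every positive power of $t$.

## 4 Prospective designs

We first show that very even designs can lose a power of $\omega(N)$.

**Theorem 4.1.** For every sufficiently large $N$ there are $N$-point designs $\xi_N$ and $\xi'_N$, not depending on the covariance parameters, such that
$$\operatorname{disp}(\xi_N)\le\frac{256}{N},\qquad \operatorname{disc}(\xi'_N)=O\Big(\frac{\log^{3/2}N}{N}\Big),$$
and both designs have
$$SMSPE\ge c\,\frac{\omega(N)^{0.3}}{N}.$$

*Proof.* See Appendices B and C. ∎

No design loses more than a power of $\omega$.

**Theorem 4.2.** If $\operatorname{disp}(\xi)\le\Delta\le1$, then $SMSPE(\xi)\le C\Delta\,\omega(1/\Delta)^{48}$.

*Proof.* See Appendix D. ∎

**Theorem 4.3.** Let $W(\Delta)$ be the supremum of $SMSPE(\xi)$ over all designs with $\operatorname{disp}(\xi)\le\Delta$, or over all designs with $\operatorname{disc}(\xi)\le\Delta$. In both cases, for sufficiently small $\Delta$,
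$$c\Delta\,\omega(1/\Delta)^{1/4}\le W(\Delta)\le C\Delta\,\omega(1/\Delta)^{48}.$$

*Proof.* For the lower bound take $N=\lceil\Delta^{-1}\log^2(1/\Delta)\rceil$ in Theorem 4.1. For the upper bound use Theorem 4.2 and $\operatorname{disp}\le4\operatorname{disc}$. ∎

In particular, no bound of the form $C\Delta\log^p(1/\Delta)$ holds for either criterion.

## 5 Retrospective design

Following Dasgupta et al., write $\mathit{eff}(\xi_2:\xi_1)=SMSPE(\xi_1)/SMSPE(\xi_2)$. Let $\mathcal U$ be a choice set of designs. For example, it may consist of all designs obtained from an existing one by adding or deleting a prescribed number of points. Its members need not be grids.

**Theorem 5.1.** Suppose that $\xi^o$ has $N$ points and minimizes the dispersion over $\mathcal U$. Then $\mathit{eff}(\xi^o:\xi)\ge c\,\omega(N+1)^{-48}$ for every $\xi\in\mathcal U$.

*Proof.* Apply Lemma 3.1 to $\xi$, and Theorem 4.2 to $\xi^o$ with $\Delta=\operatorname{disp}(\xi^o)\ge1/(N+1)$. ∎

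The choice of $\xi^o$ needs no covariance parameters. The next section shows that, for general choice sets, the factor in this guarantee must remain a negative power of $\omega$.

## 6 Illustration

**Illustration 6.1.** Consider the sparse grid
$$H_n=[0,1]^2\cap\bigcup_{i=0}^n\big(2^{-i}\mathbb Z\times2^{i-n}\mathbb Z\big).$$
It has $N\asymp n2^n$ points. We compare it with the designs of Theorem 4.1 of the same size.

The strip $0<x<2^{-n}$ is empty, so $\operatorname{disp}(H_n)\ge2^{-n}$. The line $x=0$ carries $2^n+1$ points, so $\operatorname{disc}(H_n)\gtrsim1/n$. For large $n$, therefore, $\xi_N$ has smaller dispersion than $H_n$, and $\xi'_N$ has smaller discrepancy.

We recall the classical error bound for $H_n$. Let $f$ vanish on $H_n$, and let $x_i,y_i$ be $x,y$ rounded down to multiples of $2^{-i}$. Then
$$f(x,y)=[f(x,y)-f(x_n,y)]+\sum_{i=1}^n[f(x_i,y)-f(x_{i-1},y)]+[f(x_0,y)-f(x_0,y_n)].$$
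The $i$th summand is the integral of $f_{xy}$ over $[x_{i-1},x_i]\times[y_{n-i},y]$. These rectangles have disjoint interiors and areas at most $2^{-n}$. The two outer brackets are bounded by (A.2) below. The Cauchy–Schwarz inequality gives $M(H_n)=O(n2^{-n})$, so $SMSPE(H_n)\le CN^{-1}\log^2N$.

Consequently, for large $n$,
$$\mathit{eff}(\xi_N:H_n)\le\omega(N)^{-1/4},\qquad \mathit{eff}(\xi'_N:H_n)\le\omega(N)^{-1/4}.$$
In each pair the more even design is the worse one, by a factor exceeding every power of $\log N$.

## 7 Concluding remarks

For grids, the *SMSPE* has the order of the dispersion. For arbitrary designs on the square, under the separable exponential covariance, we have shown that:

- a dispersion or discrepancy of at most $\Delta$ guarantees an *SMSPE* of at most $\Delta\exp(O(\sqrt{\log(1/\Delta)}))$;
- a factor of this form is unavoidable, even for designs of dispersion $O(1/N)$ or of discrepancy $O(N^{-1}\log^{3/2}N)$;
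- a factor of the same form is the worst loss from choosing a design by dispersion in a general choice set.

The results are asymptotic and are not intended as numerical bounds for small networks. The exponents $0.3$ and $48$ have not been optimized, and the exact exponent remains open. The discrepancy bound for $\xi'_N$ exceeds Schmidt's lower bound by a factor $\sqrt{\log N}$. We do not know whether the same loss occurs at discrepancy $O(N^{-1}\log N)$, or for $(0,m,2)$-nets.

## Appendix A

**A.1** For $f\in\mathcal H$, let $e$ be the measure on $[0,1]^2$ with density $f_{xy}^2$, plus the line densities $f_x(x,1)^2$ on the top edge and $f_y(1,y)^2$ on the right edge. Its total mass is $\mathcal E(f)$. Let $x,x'$ lie in an interval $I$ and $y,y'$ in an interval $J$. The Cauchy–Schwarz inequality gives
$$|f(x,y)-f(x',y)-f(x,y')+f(x',y')|^2\le|x-x'|\,|y-y'|\,e(I\times J),\tag{A.1}$$
$$|f(x,y)-f(x',y)|^2\le2|x-x'|\,e(I\times[0,1]).\tag{A.2}$$
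The transpose of (A.2) also holds. In particular, $\|f\|_\infty^2\le8\mathcal E(f)$ if $f$ has a zero.

**A.2** *Proof of Lemma 2.1.* The reproducing kernel space of $e^{-\alpha|x-x'|}$ is $H^1[0,1]$, with squared norm $g(0)^2+(2\alpha)^{-1}\int(g'+\alpha g)^2$. This is equivalent to $g(1)^2+\int g'^2$, locally uniformly in $\alpha$. The space of a product kernel is the tensor product of the two spaces (Aronszajn, 1950). So the space of our covariance is $\mathcal H$, with a squared norm $\|f\|^2$ equivalent to $f(1,1)^2+\mathcal E(f)$.

Let $k_z$ be the kernel at $z$, and fix $p_0\in\xi$. Then $\sigma_{sk}(z)$ is the distance from $k_z$ to the span of $\{k_p:p\in\xi\}$. Likewise, $\sigma_{ok}(z)$ is the distance from $k_z-k_{p_0}$ to the span of $\{k_p-k_{p_0}:p\in\xi\}$. By duality,
$$\sigma^2_{sk}(z)=\sup\{f(z)^2:\|f\|\le1,\ f=0\text{ on }\xi\},$$
$$\sigma^2_{ok}(z)=\sup\{(f(z)-f(p_0))^2:\|f\|\le1,\ f\text{ constant on }\xi\}.$$
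This gives the middle inequality. The upper bound follows because subtracting a constant does not change the energy. The lower bound follows because $f(1,1)^2\le8\mathcal E(f)$ when $f$ vanishes on $\xi$. ∎

## Appendix B

Here we construct a function of small energy whose zero set carries an almost uniform probability measure. It has the form $V(x,y)-V(y,x)$. Differences of two oscillations are the usual source of aliasing lower bounds for lattices (Byrenheid et al., 2017). The additional gain here comes from stacking oscillations of many different lengths.

Let $m$ be a large integer. Put $K=4^m$ and $\varepsilon=2^{1-m}$, and let $0<h\le K^{-5m}$. Constants in $O(\cdot)$ are absolute.

### B.1 The function

Define
$$s_j=K^{-m-j},\quad w_j=h/s_j\quad(0\le j\le m),\qquad \ell_k=K^{k+1-m}\quad(0\le k<m),\qquad\gamma=s_m/K .$$
Band $0$ is $[0,\ell_0)$. For $1\le k<m$, band $k$ is $[\ell_{k-1},\ell_k)$, and the last band also contains 1. Divide $[0,1]$ into *cells* of length $\gamma$.

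For $0\le j\le m$, *family* $j$ consists of closed intervals, called *teeth*, with left endpoints $is_j+j\gamma$ for $0\le i<1/s_j$. The teeth carry symmetric trapezoids and triangles of height 1, as follows.

- A tooth of family $j<m$ lying in band $k$ carries a *stack* $\tau_0,\dots,\tau_m$. The plateau of the trapezoid $\tau_r$ is the support of $\tau_{r+1}$, and $\tau_m$ is a triangle. The two ramps of $\tau_r$ have total length $w_j$ if $r\ne k$, and $(K+1)w_j$ if $r=k$. Beside the stack, for each $r\ne k$, stands a *side triangle* numbered $r$, with base $Kw_j$.
- A tooth of family $m$ carries one *spare triangle* of base $w_m$ for each pair $(j,r)$ with $0\le j<m$ and $0\le r\le m$.

In both cases the shapes are placed side by side and fill the tooth. A tooth $T$ thus has length $(m+1)(K+1)w_j$ or $m(m+1)w_m$, so
$$\gamma|T|\le h,\qquad |T|/\gamma\le h/\gamma^2\le K^{2-m}.\tag{B.1}$$
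Distinct teeth lie in distinct cells.

Let $\varphi_{jr}$ be the sum, over all teeth of family $j$, of $\tau_r$ and the side triangle $r$ when it is present. Let $\psi_{jr}$ be the sum of the spare triangles $(j,r)$.

For $r<m$ choose a nonincreasing Lipschitz function $\chi_r$ that equals 1 on $[0,\ell_r/2]$, equals 0 on $[\ell_r,1]$, is constant on every tooth, and satisfies $|\chi_r'|\le4/\ell_r$. This is possible by (B.1). For $j<m$ put
$$c_{jr}(x,y)=2^{-j-r}\chi_r(x)\chi_r(y)\quad(r<m),\qquad c_{jm}=2^{-j}\varepsilon .$$
These coefficients are symmetric in $(x,y)$ and at most 1. They do not change when either variable moves within a tooth. Define
$$V(x,y)=\sum_{j<m}\sum_{r\le m}\Big[c_{jr}(x,y)\varphi_{jr}(x)+\min\{c_{jr}(x,y),\varepsilon\}\psi_{jr}(x)\Big],\qquad f(x,y)=V(x,y)-V(y,x).$$
Note that $f(x,y)=0$ whenever neither coordinate is interior to a tooth.

Suppose that $\max(x,y)$ lies in band $k$, and put $\theta=\chi_k(x)\chi_k(y)$. Then
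$$c_{jr}=0\ \ (r<k),\qquad c_{jk}=2^{-j-k}\theta,\qquad c_{jr}=2^{-j-r}\ \ (k<r<m).\tag{B.2}$$
Hence $\sum_rc_{jr}=2^{-j-k}(1+\theta)$. Since $(1+\theta)/2\ge\max(\theta,1/2)$, at every point of the square
$$c_{jr}\le\sum_{r'=0}^mc_{j+1,r'}\qquad(r<m,\ j\le m-2).\tag{B.3}$$

**Result B.1.** $\|f\|_\infty\ge2$ and $\mathcal E(f)=O(m^42^{-m}/h)$.

*Proof.* Let $x$ be the apex of the stack in the first tooth of family 0. Then $V(x,0)=\sum_rc_{0r}=2$ and $V(0,x)=0$.

Each term of $V$ is a finite sum of products of Lipschitz functions, so it belongs to $\mathcal H$. A trapezoid or triangle whose ramps have total length $w$ has $\int(\tau')^2=4/w$.

Let $r<m$. The corresponding terms vanish on the top and right edges, and only teeth in bands $0,\dots,r$ contribute. Band $r$ contains at most $\ell_r/s_j$ teeth of family $j$, and there $\tau_r$ has long ramps. The lower bands together contain at most $\ell_r/(Ks_j)$ such teeth. Since $\int(\chi'_r)^2\le4/\ell_r$,
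$$\mathcal E(c_{jr}\varphi_{jr})\le\frac4{\ell_r}\Big(\frac{\ell_r}{s_j}\cdot\frac4{Kw_j}+\frac{\ell_r}{Ks_j}\cdot\frac8{w_j}\Big)=\frac{48}{Kh}.$$
As a function of $y$, $\min\{c_{jr},\varepsilon\}$ has slope at most $4/\ell_r$ in absolute value and total variation at most $\varepsilon$. The spare term therefore has energy at most
$$\frac{4\varepsilon}{\ell_r}\cdot\frac{\ell_r}{s_m}\cdot\frac4{w_m}=\frac{16\varepsilon}h .$$

For $r=m$ both terms depend on $x$ alone and have energy at most $8\varepsilon^2/h$. Thus $f$ is a sum of $O(m^2)$ terms of energy $O(\varepsilon/h)$. The result follows because $\sqrt{\mathcal E}$ is a seminorm. ∎

### B.2 Matching the levels

For each $(j,r)$ introduce three *labels*: thin, wide and spare. Each label $p$ has a family, an intensity $\lambda_p$ and a level function $L_p(u)$, $0\le u\le1$. We write $s_p$ for the spacing of its family.

| Label $p$ | Family | $\lambda_p$ | $L_p(u)$ |
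|---|---|---|---|
| thin $(j,r)$ | $j$ | $h/s_j^2$ | $\sum_{r'<r}c_{jr'}+uc_{jr}$ |
| wide $(j,r)$ | $j$ | $Kh/s_j^2$ | $uc_{jr}$ |
| spare $(j,r)$ | $m$ | $h/s_m^2$ | $u\min\{c_{jr},\varepsilon\}$ |

In each tooth $T$ of its family, a label is assigned a shape. The thin label gets $\tau_r$, and the spare label gets its triangle. The wide label gets side triangle $r$, except when $T$ lies in band $r$, where it also gets $\tau_r$.

Let $X_{T,p}(u)$ be one of the two ramp points at which this shape equals $u$, each chosen with probability $1/2$. By the choice of ramp lengths,
$$\text{Lebesgue measure on }T=\sum_ps_p\lambda_p\cdot\operatorname{Law}(X_{T,p}(u)),\tag{B.4}$$
where $u$ is uniform on $[0,1]$ and $p$ runs over the labels of the family of $T$. Moreover, for every $y$,
$$V(x,y)=L_p(u)\quad\text{when }x=X_{T,p}(u),\tag{B.5}$$
with the coefficients evaluated at $(x,y)$. For the wide label $(j,r)$ in band $r$, this uses $c_{jr'}=0$ for $r'<r$.

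Fix a location $z=(x,y)$. We define measures $\Gamma^z_{pq}$ on pairs $(u,v)\in[0,1]^2$. First let $p$ be the wide label $(j,r)$, and give $u$ the measure $\lambda_p\,du$.

- If $c_{jr}\le\varepsilon$, pair $u$ with $v=u$ and the spare label $q=(j,r)$.
- If $c_{jr}>\varepsilon$, then $r<m$ and $j\le m-2$. The ranges of the thin level functions of family $j+1$ are consecutive intervals, which cover $[0,c_{jr}]$ by (B.3). Pair $u$ with the thin label $q$ of that family and the value $v$ for which $L_q(v)=L_p(u)$. This determines $(q,v)$ for almost every $u$.

This defines $\Gamma^z_{pq}$ for wide $p$. Let $\Gamma^z_{qp}$ be its transpose.

A spare label $q$ receives a measure in $v$ of density at most $\lambda_p\le\lambda_q$. A thin label $q$ of family $j+1$ receives total density at most
$$\frac{m+1}{\varepsilon}\cdot\frac{Kh}{s_j^2}\le\frac{K^2h}{s_j^2}=\lambda_q .$$
For each thin or spare $q$, put the unused part of $\lambda_q\,dv$ on the diagonal $u=v$ and call it $\Gamma_{qq}^z$. All other $\Gamma^z_{pq}$ are zero.

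Each $\Gamma^z_{pq}$ is carried by $\{L_p(u)=L_q(v)\}$. For every interval $A\subset[0,1]$,
$$\sum_q\Gamma^z_{pq}(A\times[0,1])=\lambda_p|A|,\qquad s_ps_q\,\Gamma^z_{pq}([0,1]^2)\le h.\tag{B.6}$$
The second relation holds because a wide label is paired only with families whose spacing is at least $K$ times smaller.

Now take teeth $T,T'$ and labels $p,q$ of their respective families. The measure $\Gamma^z_{pq}$ is the same for all $z\in T\times T'$. Map $s_ps_q\Gamma_{pq}^z$ into $T\times T'$ by $(u,v)\mapsto(X_{T,p}(u),X_{T',q}(v))$, choosing the two ramps independently. Let $\mu_1$ be the sum of these images over all $T,T',p,q$.

By (B.5), $\mu_1$ is carried by $\{f=0\}$. It is symmetric in the two coordinates and has absolutely continuous marginals. By (B.6), $\mu_1(T\times T')=O(m^4h)$.

**Result B.2.** If $I$ is an interval contained in a tooth and $Y\in[0,1]$ is a multiple of $\gamma$, then
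$$\mu_1(I\times[0,Y])=|I|\,Y+O(m^6h).$$

*Proof.* Let $T$ be the tooth and fix $x\in T$. For a label $p$ of its family and an interval $A\subset[0,1]$, put
$$g_{pq}(y)=s_ps_q\,\Gamma^{(x,y)}_{pq}(A\times[0,1])\in[0,h].$$
We claim that $g_{pq}$ has total variation $O(m^2h)$.

Suppose that $p\ne q$ and $g_{pq}$ is not identically zero. One of the two labels is wide, say $(j,r)$. Then $g_{pq}$ is a constant at most $h$ times
$$|A|\,\mathbf 1\{c_{jr}\le\varepsilon\}\qquad\text{or}\qquad\frac{|L_p(A)\cap L_q([0,1])|}{c_{jr}}\,\mathbf 1\{c_{jr}>\varepsilon\},$$
according as the other label is spare or thin. Both expressions lie in $[0,1]$.

As $y$ increases, the band $k$ in (B.2) runs through at most $m$ values, and for fixed $k$ the number $\theta$ is monotone in $y$. For fixed $k$, both $c_{jr}$ and the endpoints of the two level intervals are affine in $\theta$. Each expression is therefore a ratio of affine functions of $\theta$ on each of a bounded number of intervals, and is monotone there. So $g_{pq}$ has variation $O(mh)$.

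For a thin or spare label $p$, (B.6) gives
$$g_{pp}=h|A|-\sum_{q\text{ wide}}(s_p/s_q)\,g_{pq}.$$
There are at most $m+1$ nonzero terms, each with $s_p\le s_q$. This proves the claim.

The family of $q$ has one tooth in each period of length $s_q$, and $g_{pq}$ is constant on that tooth. Comparing a Riemann sum with its integral gives
$$\sum_{T'\subset[0,Y]}g_{pq}(T')=\frac1{s_q}\int_0^Yg_{pq}(y)\,dy+O(m^2h),$$
where $T'$ runs over that family. Summing over $q$ and using (B.6) gives $s_p\lambda_p|A|Y+O(m^4h)$.

Finally, the probability that $X_{T,p}(u)\in I$ is the average of the indicators of two intervals in $u$, one for each ramp. Apply the last estimate to these intervals, sum over $p$, and use (B.4). ∎

### B.3 Completing the measure

**Result B.3.** There is a probability measure $\mu$, carried by $\{f=0\}$ and with absolutely continuous marginals, such that
$$\sup_{x,y}\big|\mu([0,x]\times[0,y])-xy\big|=O(m^6h).$$

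*Proof.* Let $G_a$ be the cells, and let $T_a$ be the tooth in $G_a$, or the empty set if there is none. Let $\kappa_a$ be the uniform probability measure on $G_a\setminus T_a$. Put $n_{ab}=\mu_1(T_a\times T_b)$. By (B.1), $n_{ab}\le\gamma^2$ for large $m$. Define
$$\mu=\mu_1+\sum_{a,b}(\gamma^2-n_{ab})\,\kappa_a\otimes\kappa_b .$$
This measure is carried by $\{f=0\}$ and gives mass exactly $\gamma^2$ to each $G_a\times G_b$.

Split each of $[0,x]$ and $[0,y]$ into complete cells and one partial cell. The product of the complete parts contributes no error. For an interval $I\subset G_a$ and a multiple $Y$ of $\gamma$, Result B.2 gives
$$\mu(I\times[0,Y])=\mu_1((I\cap T_a)\times[0,Y])+\kappa_a(I)\big(\gamma Y-\mu_1(T_a\times[0,Y])\big)=|I|Y+O(m^6h).$$
The transposed estimate holds by symmetry.

For intervals $I\subset G_a$ and $J\subset G_b$, we have $|\mu(I\times J)-\gamma^2\kappa_a(I)\kappa_b(J)|\le n_{ab}$ and $|\gamma\kappa_a(I)-|I||\le|T_a|$. So the error on $I\times J$ is at most $n_{ab}+\gamma|T_a|+\gamma|T_b|=O(m^4h)$. ∎

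## Appendix C

*Proof of Theorem 4.1.* Take $h=N^{-1}(\log N)^{-4}$, and let $m$ be the largest integer with $4^{-5m^2}\ge h$. Then $m\sim\sqrt{(\log_2N)/10}$ and $m^6h=o(1/N)$. Let $f$ and $\mu$ be as in Appendix B. Since $1/\sqrt{10}>0.3$, Result B.1 shows that every design $\xi\subset\{f=0\}$ satisfies
$$M(\xi)\ge4/\mathcal E(f)\ge\omega(N)^{0.3}/N$$
for large $N$. By Lemma 2.1 it remains to find the two designs inside $\{f=0\}$.

*The design $\xi_N$.* Choose $n$ with $N/16<2^n\le N/8$. The $2^n$-point Hammersley set has a point in every dyadic rectangle of area $2^{-n}$. Whenever a coordinate of such a point lies in a tooth, replace it by each of the two endpoints of that tooth. This produces at most $4\cdot2^n\le N/2$ zeros of $f$.

An interval that meets a tooth without being contained in it contains an endpoint of the tooth. So these zeros meet every dyadic rectangle of area $2^{-n}$ that has neither side contained in a tooth.

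The teeth have total length at most $K^{2-m}$. Hence the remaining dyadic rectangles of area $2^{-n}$ number at most $2(n+1)2^nK^{2-m}\le N/2$. Each has positive $\mu$-measure by Result B.3, so we can add a zero of $f$ from each. Add further zeros until there are $N$ points.

Every open rectangle of area at least $16\cdot2^{-n}$ contains a dyadic rectangle of area $2^{-n}$. Therefore $\operatorname{disp}(\xi_N)\le256/N$.

*The design $\xi_N'$.* We use the following theorem of Nikolov (2017): any $n\ge2$ points in the plane can be coloured red and blue so that, in every rectangle, the two colour counts differ by $O(\log^{3/2}n)$. The halving argument below is the standard transference principle (see Aistleitner, Bilyk and Nikolov, 2018).

Take an independent sample from $\mu$. By the Glivenko–Cantelli theorem, for some $i$ there are $2^iN$ distinct zeros of $f$ whose empirical distribution function is uniformly within $1/N$ of that of $\mu$.

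Given a set of even size $n$, colour it by Nikolov's theorem, recolour $O(\log^{3/2}n)$ points to equalize the two classes, and keep one class. The empirical distribution function changes by $O(n^{-1}\log^{3/2}n)$. Repeat until $N$ points remain. The changes sum to $O(N^{-1}\log^{3/2}N)$, and Result B.3 completes the proof. ∎

## Appendix D

We prove Theorem 4.2 by an iteration over level sets, in the spirit of De Giorgi's method. A large value of $f$ forces somewhat smaller values on more and more widely spread sets, until the square has no room left. The spread of both marginals is tracked as well. This is what keeps the total loss at $\exp(O(\sqrt{\log(1/\Delta)}))$.

The notation of this appendix is independent of Appendix B. Let $U$ be an integer exceeding a sufficiently large absolute constant. Put
$$K=2^U,\qquad n=U^2,\qquad h=2^{-n}=K^{-U}.$$
Suppose that $f\in\mathcal H$ has a zero in every dyadic rectangle of area $h$, and write $\mathcal E=\mathcal E(f)$.

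A probability measure $\nu$ on the square has *type* $(t,\rho,a,b,\eta)$, where $t>0$ and $a,b\ge0$ are integers, if:

1. $|f|\ge t$ holds $\nu$-almost everywhere;
2. $\nu(R)\le\rho$ for every dyadic rectangle $R$ of area at most $2h$;
3. for every dyadic interval $I$,
$$\nu(I\times[0,1])\le\max(K^a|I|,\eta),\qquad\nu([0,1]\times I)\le\max(K^b|I|,\eta).$$

Condition 2 forces $\rho\ge2h$.

**Result D.1.** Let $\nu$ have type $(t,\rho,a,b,\eta)$, with $t\ge K^4\sqrt{h\mathcal E}$ and $\eta\ge\sqrt\rho$. Let $D\ge0$ be an integer such that $D=0$ or $\eta\le K^{-D}$. Then there are an integer $d\in[0,D]$ and a measure of type $(t',\rho',a',b',U^{10}\eta)$ with
$$t'=\frac{2^{-d}\,t}{16(3+U2^{-D})},\qquad\rho'\le K^{-4}\rho,\qquad\rho'K^{a'+b'}\le K^{-1-d}\rho K^{a+b}.$$

*Proof.* For $z=(x,y)$ and $0\le i,j\le n$, let $R_{ij}(z)=I_i(x)\times I_j(y)$ be the dyadic $2^{-i}\times2^{-j}$ rectangle containing $z$. Put $m_{ij}=\nu(R_{ij}(z))$.

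*Step 1: typical points.* Call $z$ typical if $|f(z)|\ge t$, all $m_{ij}$ are positive, and for all indices
$$e(R_{ij}(z))\le U^7\mathcal E\,m_{ij},\tag{D.1}$$
$$m_{ij'}m_{0j}\le U^7m_{ij}m_{0j'}\qquad(j'\le j),\tag{D.2}$$
together with the transpose of (D.2). Inequality (D.2) is a pointwise form of the submodularity of entropy.

For fixed indices, each inequality fails on a set of $\nu$-measure at most $U^{-7}$. For (D.1), this holds because the numbers $e(R_{ij})$ sum to $\mathcal E$ over the rectangles of that shape. For (D.2), it holds because the numbers $m_{ij'}m_{0j}/m_{0j'}$ sum to at most 1 over those rectangles. There are at most $3(n+1)^3\le U^7/2$ inequalities, so the typical points have measure at least $1/2$.

*Step 2: choosing a direction.* Say that $z$ has a *horizontal swing* at scale $i$ if $|f(x,y)-f(x',y)|>t/3$ for some $x'\in I_i(x)$. Define vertical swings in the same way.

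Let $z$ be typical. Each $R_{i,n-i}(z)$ contains a zero of $f$, and $\sqrt{h\mathcal E}<t/3$. By (A.1), $z$ has a horizontal swing at scale $i$ or a vertical swing at scale $n-i$.

Let $i\le n$ be the largest scale with a horizontal swing. If $i<n$, there is a vertical swing at scale $j=n-1-i$. If $i=n$, put $j=0$. If there is no horizontal swing, put $(i,j)=(0,n)$. In every case $i+j\ge n-1$. Since $m_{00}=1$, in every case either
$$z\text{ has a horizontal swing at scale }i\quad\text{and}\quad m_{i0}\le m_{0j},\tag{D.3}$$
or the transposed statement holds.

There is thus a set $S$ of typical points, with $\nu(S)\ge1/(4(n+1)^2)$, on which $(i,j)$ and the alternative are fixed. By symmetry assume that (D.3) holds on $S$. The witness $x'$ can be taken rational, and hence measurable in $z$.

For $z\in S$ and all $0\le j'\le n$,
$$m_{ij'}^2\le U^7\rho\,m_{0j'}.\tag{D.4}$$
For $j'\le j$, this follows from $m_{ij'}\le m_{i0}\le m_{0j}$, from (D.2), and from $m_{ij}\le\rho$. For $j'\ge j$, use $m_{ij'}\le\rho$ and $m_{ij'}\le m_{0j'}$.

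*Step 3: splitting the swing.* Draw $z$ from $\nu$ conditioned on $S$. For $0\le r\le U$, draw $y_r$ uniformly from $I_{rU}(y)$. Put $F(s)=f(x,s)-f(x',s)$. Then
$$F(y)=F(y_1)+\sum_{r=1}^{U-1}[F(y_{r+1})-F(y_r)]+[F(y)-F(y_U)].$$
Call $F(y_1)$ term 0, and call the $r$th summand term $r$. Put $\zeta=(2U^7K^6h\mathcal E)^{1/2}$. By (A.1) the last bracket is at most $\zeta$ in absolute value.

For $0\le r<U$, let $w_r$ be the largest integer power of 2 not exceeding $K^{6+r}h/m_{i,rU}$. Call $r$ *active* if $w_r\le2^{-i}$. We apply (A.1), or (A.2) when $r=0$, together with (D.1) for the rectangle $R_{i,rU}(z)$.

- If $r$ is not active, term $r$ is at most $\zeta$ in absolute value.
- If $r$ is active, draw $x_r$ and $x'_r$ uniformly from the dyadic intervals of length $w_r$ containing $x$ and $x'$. Replacing $x,x'$ by $x_r,x_r'$ changes term $r$ by at most $2\zeta$.

We have $|F(y)|>t/3$ and $(2U+1)\zeta\le t/12$. Hence
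$$\sum_{r\text{ active}}\ \sum_{P\in\{x_r,x_r'\}\times\{y_r,y_{r+1}\}}|f(P)|\ge t/4 .$$

Put $d(r)=\min(|r-b|,D)$. Then $\sum_{r<U}2^{-d(r)}\le3+U2^{-D}$. So for some active $r$, one of its four points satisfies
$$|f(P)|\ge\frac{2^{-d(r)}t}{16(3+U2^{-D})}.$$

Fix $r$ and one of the four choices of $P$ so that, with probability at least $1/(4U)$, the index $r$ is active and this inequality holds. Let $\nu'$ be the law of $P$ conditional on that event, and put $d=d(r)$. Then $\nu'$ satisfies condition 1 with the stated $t'$. Since $16U(n+1)^2\le U^6$,
$$\nu'\le U^6\tilde\nu,\qquad\text{where }\tilde\nu(A)=\int_{S\cap\{r\text{ active}\}}\Pr(P\in A\mid z)\,d\nu(z).$$

*Step 4: the new type.* Given $z$, the point $P$ is uniform on a subrectangle of $R_{i,rU}(z)$ of area at least
$$w_rK^{-r-1}\ge K^5h/(2m_{i,rU}).$$
So on each rectangle $R_{i,rU}$ that meets $S$, the density of $\tilde\nu$ is at most $2m_{i,rU}^2/(K^5h)$. Elsewhere it is zero.

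If $r\ge b$, condition 3 and the assumption on $D$ give $m_{0,rU}\le K^{-d}$. In all cases $m_{0,rU}\le1$. By (D.4) and $4U^{13}\le K$, the measure $\nu'$ satisfies condition 2 with
$$\rho'=K^{-4-d}\rho\quad\text{if }r\ge b,\qquad\rho'=K^{-4}\rho\quad\text{if }r<b.$$

The first coordinate of $P$ stays in $I_i(x)$. Hence $\tilde\nu(I\times[0,1])\le\nu(I\times[0,1])$ for dyadic $I$ with $|I|\ge2^{-i}$. For shorter $I$, (D.4) with $j'=0$ bounds this mass by $\sqrt{U^7\rho}\le U^4\eta$. We can therefore take $a'=a+1$ and replace $\eta$ by $U^{10}\eta$.

The second coordinate of $P$ is $y_s$, with $s=r$ or $s=r+1$. The second marginal of $\tilde\nu$ is thus dominated by that of $\nu$, averaged over the dyadic intervals of length $K^{-s}$. This averaging preserves the bound $\max(K^b|I|,\eta)$ and produces a density at most $K^{r+1}$. We can therefore take $b'=\min(b,r)+2$.

If $r\ge b$, then $a'+b'=a+b+3$. If $r<b$, then $a'+b'\le a+b+3-d$. In both cases $\rho'K^{a'+b'}\le K^{-1-d}\rho K^{a+b}$. ∎

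**Result D.2.** $\|f\|_\infty^2\le K^{46}h\,\mathcal E$.

*Proof.* Suppose not, and normalize so that $\|f\|_\infty=1$. Then $K^4\sqrt{h\mathcal E}<K^{-19}$. The point mass at a maximum of $|f|$ has type $(1,1,0,0,1)$. Put $D_0=\lceil\log_2U\rceil$.

First apply Result D.1 with $D=0$, a total of $16D_0$ times. This is allowed because throughout these steps
$$t\ge(16(3+U))^{-16D_0}\ge K^{-1}.$$
The resulting measure satisfies condition 2 with $\rho=K^{-64D_0}$. It therefore has type
$$(K^{-1},\ K^{-64D_0},\ U,\ U,\ K^{-32D_0}).$$
Indeed, condition 3 is trivial for $|I|\ge h$ and follows from condition 2 for $|I|<h$.

Now apply Result D.1 repeatedly with $D=D_0$. The quantity $\rho K^{a+b}$ starts below $K^{2U}$ and is always at least $2h>K^{-U}$. So, after any number of applications,
$$\sum(1+d)\le3U.\tag{D.5}$$

Each application multiplies $t$ by at least $2^{-6-d}\ge2^{-6(1+d)}$. By (D.5), we always have
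$$t\ge K^{-1}2^{-18U}=K^{-19},\qquad\eta\le K^{-32D_0}U^{30U}\le K^{-D_0}.$$
The condition $\eta\ge\sqrt\rho$ persists, since $\eta$ increases and $\rho$ decreases. Thus Result D.1 can always be applied once more, which contradicts (D.5). ∎

*Proof of Theorem 4.2.* Since $M(\xi)\le8$, we may assume that $\Delta$ is small. Let $U$ be the largest integer with $h=2^{-U^2}>\Delta$. Then $h\le2^{2U+1}\Delta$, and every dyadic rectangle of area $h$ meets $\xi$. Result D.2 gives
$$M(\xi)\le2^{48U+1}\Delta\le2\Delta\,\omega(1/\Delta)^{48}.$$
Lemma 2.1 completes the proof. ∎
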